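# A SHARPER POLICY STRUCTURE FOR THE STOCHASTIC CASH BALANCE PROBLEM WITH TWO POSITIVE FIXED COSTS

Claude

*Autonomous unpublished manuscript*

In the stochastic cash balance problem, a firm facing demands of either sign may order or return stock in every period. We study the finite horizon problem with convex holding and penalty costs, independent demands with finite means, a fixed ordering cost $K$ and a fixed return cost $Q$, where $K\ge Q>0$. When $K>Q$, the known characterization of the optimal policy leaves an interval below the return point almost undetermined. We show that the cost-to-go functions satisfy a family of inequalities, one of which is $(K,Q)$-convexity, and we use this family to describe that interval. Let $r=K/Q$. Between the highest return-down-to level $U$ and the return point, returns can be confined to two windows, and doing nothing is optimal on at least a fraction $1/(2r+r\ln\max\{1,r-1\})$ of the range. A return to a level below $U$ is needed only if it exceeds the same fraction of the distance from that level to $U$, so these levels approach $U$ geometrically. With period-dependent holding costs and demands allowed, the first bound is best possible for $r\le2$, and both are asymptotically best possible as $r\to\infty$.

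## 1. INTRODUCTION

A firm whose cash position moves randomly up and down must decide in each period whether to correct it. A correction in either direction carries a fixed and a proportional charge, and the position at the end of the period incurs a holding or penalty cost. This is the stochastic cash balance problem. It is also an inventory problem with customer returns, and we use the inventory terms *order* and *return* for upward and downward corrections.

Eppen and Fama [3] and Whisler [12] solved the problem without fixed costs. Girgis [7] treated a single fixed cost by means of the $K$-convexity of Scarf [10]. Neave [8] showed that with two fixed costs a two-sided $(s,S)$ policy need not be optimal. The general characterization is due to Chen and Simchi-Levi [2] and, in a capacity model, to Ye and Duenyas [13]. It rests on the $(K,Q)$-convexity of [13], which extends the symmetric $K$-convexity of [1]. Semple [11] derived the general structure of [13] from a weaker property. Feinberg and Lewis [5] treated the infinite horizon, and Federgruen, Liu, and Lu [4] obtained a partition into at most five regions in the presence of capacity limits. Perera and Sethi [9] survey discrete-time inventory models with fixed costs.

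These results say much more about equal fixed costs than about unequal ones. If $K=Q$, all returns go to one level $U$, and the firm does nothing on the first half of the interval from $U$ to the return point $u$ [2, Theorem 3.2]. If $K>Q$, even slightly, they guarantee inaction on no fixed share of $[U,u]$, and they allow further return-down-to levels below $U$. We will see that $(K,Q)$-convexity cannot guarantee such a share.

In this article we establish a stronger property of the cost-to-go functions, for all $K\ge Q>0$. It extends the midpoint rule to unequal fixed costs, and it forces the return-down-to levels to be geometrically spaced. The constants depend only on $r=K/Q$. Examples with period-dependent data show that they are exact for $r\le2$ and asymptotically exact as $r\to\infty$, where they behave like $1/(r\ln r)$.

Section 2 presents the model, the earlier results and the new property. Section 3 contains the characterization of the optimal policy and the statement of its sharpness. Section 4 concludes, and the Appendix constructs the examples.

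## 2. MODEL

We use the model of [2]. There are $N$ periods, and period $n$ is the one with $n$ periods to go. Moving the inventory level from $x$ to $y$ takes no time and costs

$$c(y,x)=\begin{cases}K+k(y-x)&\text{if }y>x\\0&\text{if }y=x\\Q+q(x-y)&\text{if }y<x,\end{cases}$$

where $k+q\ge0$. Throughout, $K\ge Q>0$. The case $Q\ge K>0$ follows by reflecting the inventory axis. The demands $\xi_n$ are independent and may have either sign. The expected holding and penalty cost in period $n$ is $L_n(y)=E\{l_n(y-\xi_n)\}$.

ASSUMPTION 1: *For each $n$, $E|\xi_n|<\infty$, and $L_n$ is a finite convex function that tends to $\infty$ as $|y|\to\infty$. It has a chord of slope less than $-k$ and a chord of slope greater than $q$.*

With a discount factor $\gamma\in(0,1]$ and $C_0=0$, the dynamic program is

$$H_n(y)=L_n(y)+\gamma E\{C_{n-1}(y-\xi_n)\},\qquad C_n(x)=\min_y\{c(y,x)+H_n(y)\}.\tag{1}$$

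Put $G_n(x)=H_n(x)+kx$ and $F_n(x)=H_n(x)-qx$. By induction on $n\ge1$, these two functions are continuous and tend to $\infty$ as $|x|\to\infty$, and $C_n(x)-\max\{-kx,qx\}$ is continuous and bounded. We let $y_n(x)$ be a minimizer in (1) nearest to $x$. In particular, $y_n(x)=x$ exactly when doing nothing is optimal.

We drop the index $n$ when the period is fixed. Let $T$ be the smallest minimizer of $G$ and $U$ the largest minimizer of $F$, and define

$$\begin{aligned}t&=\min\{x: G(x)\le G(T)+K\},& t'&=\min\{x: G(x)\le G(T)+K-Q\},\\u&=\max\{x: F(x)\le F(U)+Q\},& u'&=\min\{x: F(x)\le F(U)+K-Q\}.\end{aligned}$$

For $K>Q$, Chen and Simchi-Levi [2, Theorem 3.1] proved that $H_n$ and $C_n$ are $(K,Q)$-convex and that it is optimal to move from $x$ to

$$\begin{cases}T&\text{if }x\le t\\x\text{ or }T&\text{if }t<x<t'\\x&\text{if }t'\le x<u'\\\text{some point of }[t',x]&\text{if }u'\le x<u\\U&\text{if }x\ge u.\end{cases}\tag{2}$$

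They also observed that no order is needed above $(t+T)/2$, that returns from above $T$ need not go below $T$, and that returns from above $U$ go to $U$. Our subject is the fourth line of (2).

The relevant notions of convexity are easiest to compare through slopes of chords. Write $f[y,x]=(f(x)-f(y))/(x-y)$. For $y<x\le w<z$, put $a=x-y$ and $b=z-w$. Since $K\ge Q$, the $(K,Q)$-convexity of [13] can be rewritten as

$$f[y,x]-f[w,z]\le\max\Big\{\frac Kb,\ \frac Qa+\frac{K-Q}b\Big\}\qquad\text{whenever }w=x.\tag{3}$$

The weak notion of [11] has $Q/a+K/b$ on the right. The idea of comparing chords that are not adjacent appears in Gallego and Scheller-Wolf [6] and in [4], where the uncapacitated bound is again $Q/a+K/b$.

We need the smaller bound $\max\{Q/a,K/b\}$ for chords that are far enough apart. To carry it through the dynamic program, we replace the second chord by a weighted family of chords. Set

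$$r=\frac KQ,\qquad\kappa=\frac1{\max\{1,r-1\}},\qquad\zeta=r+r\ln\frac1\kappa,\qquad d(p)=\begin{cases}(r-1)e^{-(p-1)/r}&\text{if }1\le p<\zeta\\0&\text{if }p\ge\zeta.\end{cases}$$

The function $d$ is nonincreasing, and $d(1)=r-1$.

A *test* is a pair $(z,\nu)$, where $z\ge1$ and $\nu$ is a finite nonnegative measure on $\{0\}\cup[1,z]$. Given a test and a continuous function $h$, define

$$\psi(p)=\nu([0,p]),\qquad A=\int_0^z\psi(p)\,dp=\int(z-p)\,\nu(dp),$$

$$I(h)=A\,\big(h(1)-h(0)-1\big)+\int\big(h(p)-h(z)\big)\,\nu(dp),$$

$$\sigma=\max\Big\{0,\ \ r\psi(z)-A,\ \sup_{1\le p\le z}\big(d(p)\psi(p)-\psi(0)\big)\Big\}.$$

Note that $A\ge\psi(0)$.

DEFINITION 2.1: *A continuous function $f:\mathbb R\to\mathbb R$ is multipoint $(K,Q)$-convex if, for every $y\in\mathbb R$ and $a>0$, the function $h(p)=f(y+ap)/Q$ satisfies $I(h)\le\sigma$ for every test.*

LEMMA 1: *Convex functions are multipoint $(K,Q)$-convex. If $f$ is multipoint $(K,Q)$-convex, then so is $\gamma f+L$ for every $\gamma\in[0,1]$ and every convex $L$. So is $E\{f(\cdot-\xi)\}$, provided that $f$ grows at most linearly and $E|\xi|<\infty$.*

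PROOF: The defining inequality says that the linear functional $I(h)+A$ is at most the nonnegative number $A+\sigma$. If $h$ is convex, then $h(z)-h(p)\ge(z-p)(h(1)-h(0))$ on the support of $\nu$, so this functional is at most $0$. All the claims follow, the last by Fubini's theorem. ∎

LEMMA 2: *Let $f$ be multipoint $(K,Q)$-convex, let $y<x$, and put $a=x-y$.*

(a) *If $x\le w<z$ and $b=z-w$, then*
$$f[y,x]-f[w,z]\le\max\Big\{\frac Kb,\ \frac Qa+\frac Qb\,d\Big(\frac{w-y}a\Big)\Big\}.$$
*In particular, $f$ is $(K,Q)$-convex.*

(b) *Let $z>x$. If $f(x)>f(y)+Q$, then $f(z)>f(x)-K$. If $f(x)>f(z)+K$, then $f(y)>f(x)-Q$.*

(c) *Let $w\ge y+\zeta a$ and $z\ge w+ra$. If $f(x)\ge f(y)+Q$, then $f(z)\ge f(w)$. If $f(x)>f(y)+Q$, then $f(z)>f(w)$.*

(d) *Let $r\le2$ and $z\ge y+ra$. If $f(x)>f(y)+Q$, then $f(z)>f(y)$.*

PROOF: For (a), use the test with endpoint $(z-y)/a$ and a unit mass at $p=(w-y)/a$. Then $A=b/a$, and

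$$I(h)+A=\frac bQ\big(f[y,x]-f[w,z]\big),\qquad A+\sigma=\max\Big\{r,\ \frac ba+d(p)\Big\}.$$

The case $w=x$ is (3). It implies $f[y,x]-f[x,z]\le Q/a+K/b$, which gives (b). Under the conditions of (c), the bound in (a) equals $Q/a$, which gives (c). For (d), use the same endpoint and a unit mass at $0$. Then $A\ge r$ and $d\le1$, so $\sigma=0$, and $I(h)\le0$ gives the claim. ∎

Parts (b) and (d) already follow from (3). Part (c) is the new tool. It says that a single rise of $Q$ makes $f$ nondecreasing, on a proportional scale, everywhere sufficiently far to the right.

The next lemma is the counterpart of [2, Lemma 2]. As in that proof, we distinguish cases according to the endpoints at which a transaction occurs. The main new step is the redistribution of $\nu$ in Case 3 of part (a).

LEMMA 3: *Let $f$ be multipoint $(K,Q)$-convex. Each of the following functions is multipoint $(K,Q)$-convex, provided that the minimum defining it is attained for every $x$:*

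(a) $g(x)=\min\{f(x),\ Q+\min_{v\le x}f(v)\}$;

(b) $g(x)=\min\{f(x),\ K+\min_{v\ge x}f(v)\}$.

PROOF: In both parts $g$ is continuous and $g\le f$. Both operations commute with the rescaling in Definition 2.1. We may therefore take $Q=1$ and $K=r$, fix a test $(z,\nu)$, and prove that $I(g)\le\sigma$.

If $g=f$ at $0$ and at $z$, then $I(g)\le I(f)\le\sigma$, because all other values enter $I$ with nonnegative weights. We exclude this situation from now on. We will also use the following observation:

$$\text{if }g(1)\le g(0)\text{ and }g\le g(z)+r\text{ on }[0,z],\text{ then }I(g)\le r\psi(z)-A\le\sigma.\tag{4}$$

**Part (a).** Let $\underline f(p)=\min_{v\le p}f(v)$. This function is nonincreasing, and $\underline f\le g\le1+\underline f$. Hence $g(p)\le g(0)+1$ for $p\ge0$.

*Case 1: $g(0)<f(0)$.* Here $g(0)=1+\underline f(0)$, so $g(p)\le g(0)$ for $p\ge0$. By Lemma 2(b), $f(p)>f(0)-r>g(0)-r$ for $p>0$. Also $\underline f(0)\ge g(0)-r$. Thus $g(z)\ge\underline f(z)\ge g(0)-r$, and (4) applies.

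In the remaining cases $g(0)=f(0)$ and $g(z)=1+f(v)$, where $v<z$ minimizes $f$ on $(-\infty,z]$. Then $g\le g(z)$ on $[v,z]$.

*Case 2: $v\le1$.* Replacing $g$ by $g(z)$ on $[1,z]$ gives
$$I(g)\le\big(A-\psi(0)\big)\big(g(z)-g(0)\big)-A\le0.$$

*Case 3: $v>1$.* We bound $I(g)$ by applying to $f$ a test with endpoint $v$. Let $\nu_0$ be the restriction of $\nu$ to $[0,v]$, and put $M=\psi(v)$ and $\mu=\psi(0)$. Writing $\bar p=\max\{p,1\}$, define a function $\varphi$ on $[0,v]$ and a number $\omega$ by

$$\begin{aligned}\varphi(p)&=Me^{(\bar p-v)/r},&\omega&=0&&\text{if }v<\zeta,\\\varphi(p)&=M\min\{1,\kappa e^{(\bar p-1)/r}\},&\omega&=1-\kappa&&\text{if }v\ge\zeta.\end{aligned}$$

In the second line, $\varphi$ reaches $M$ at $p=\zeta-r+1\le v$. So in both lines $\varphi$ is continuous, nondecreasing and constant on $[0,1]$, with $\varphi(v)=M$. It follows that $\psi_1=\max\{\psi,\varphi\}$ is the distribution function of a measure $\nu_1$ of mass $M$ on $\{0\}\cup[1,v]$.

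For $\tau\in[0,1]$, let $\nu_\tau=(1-\tau)\nu_0+\tau\nu_1$. Denote by $\psi_\tau,A_\tau,I_\tau,\sigma_\tau$ the quantities belonging to the test $(v,\nu_\tau)$, and put $e_\tau=(1-\tau)M+\tau\mu$.

*Step 1: If $A_\tau\le A$, then $I(g)\le\sigma_\tau-e_\tau$.* Let $J=\int(g-g(z))\,d\nu_0$. Since $g\le f$,
$$J\le\int(f-f(v))\,d\nu_0-M.$$
Next, $\nu_0-\mu\delta_0$ and $\nu_1-\mu\delta_0$ are nonnegative measures of equal mass, and the second has the larger distribution function. Since $g-g(z)\le\underline f-f(v)$, and $\underline f$ is nonincreasing and at most $f$,
$$\int(g-g(z))\,d(\nu_0-\mu\delta_0)\le\int(f-f(v))\,d(\nu_1-\mu\delta_0).$$
Adding $\mu(g(0)-g(z))=\mu(f(0)-f(v)-1)$ yields
$$J\le\int(f-f(v))\,d\nu_1-\mu.$$
The two bounds on $J$ combine to $J\le\int(f-f(v))\,d\nu_\tau-e_\tau$.

The mass of $\nu$ in $(v,z]$ makes a nonpositive contribution to $I(g)$. Moreover, $g(1)-g(0)-1$ is at most $0$ and at most $f(1)-f(0)-1$. So if $A_\tau\le A$, then
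$$I(g)\le A_\tau\big(f(1)-f(0)-1\big)+J\le I_\tau(f)-e_\tau\le\sigma_\tau-e_\tau.$$

*Step 2: With $\tau_0=1/(1+\omega)$, we have*
$$d(p)\psi_1(p)-\psi_1(0)\le\sigma+\omega M\quad(1\le p\le v),\tag{5}$$
$$rM-A_{\tau_0}\le\sigma+e_{\tau_0}.\tag{6}$$

Since $d(p)\psi(p)-\psi_1(0)\le d(p)\psi(p)-\mu\le\sigma$, it suffices for (5) to bound $d(p)\varphi(p)-\psi_1(0)$.

Suppose that $v<\zeta$, so that $\tau_0=1$ and $e_{\tau_0}=\mu$. The definition of $\sigma$ gives $Md(v)\le\sigma+\mu$. Now (5) follows from $d(p)\varphi(p)=Md(v)$, and (6) follows from
$$A_1\ge\int_0^v\varphi=M\big(r-(r-1)e^{(1-v)/r}\big)=M\big(r-d(v)\big).$$

Suppose that $v\ge\zeta$. Then $d(p)\varphi(p)-\varphi(0)\le M((r-1)\kappa-\kappa)\le\omega M$, which gives (5). Splitting $[0,\zeta]$ at $1$ and at $\zeta-r+1$, we find
$$A_1\ge\int_0^\zeta\varphi=M\big(\kappa+r(1-\kappa)+r-1\big)=M\big(r+(r-1)\omega\big).$$
Since $1-\tau_0=\tau_0\omega$, we obtain $A_{\tau_0}+e_{\tau_0}\ge\tau_0(A_1+\omega M)\ge rM$, which gives (6).

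*Step 3: Choice of $\tau$.* If $A_{\tau_0}\le A$, take $\tau=\tau_0$. Otherwise, since $A_0\le A$, take $\tau\in[0,\tau_0)$ with $A_\tau=A$. In either event $rM-A_\tau\le\sigma+e_\tau$, by (6) in the first and by $rM-A\le r\psi(z)-A\le\sigma$ in the second. Also, (5) and $\tau\le\tau_0$ imply
$$d(p)\psi_\tau(p)-\psi_\tau(0)\le\sigma+\tau\omega M\le\sigma+(1-\tau)M\le\sigma+e_\tau.$$
Hence $\sigma_\tau\le\sigma+e_\tau$, and Step 1 gives $I(g)\le\sigma$.

**Part (b).** Here $g(p)\le g(p')+r$ whenever $p\le p'$.

*Case 1: $g(z)<f(z)$.* Then $g(z)=r+f(v)$, where $v>z$ minimizes $f$ on $[z,\infty)$, and $g\le g(z)$ on $[0,z]$. By Lemma 2(b), $f(p)>f(z)-1>g(z)-1\ge f(v)$ for $p\le z$. Thus $v$ minimizes $f$ on $[0,\infty)$, and
$$g(0)=\min\{f(0),g(z)\}\ge g(z)-1\ge g(1)-1.$$
Both terms of $I(g)$ are therefore nonpositive.

*Case 2: $g(z)=f(z)$ and $g(0)=r+f(v)$ with $v>0$.* If $g(1)\le g(0)$, then (4) applies. Otherwise $v<1$ and $f(1)>f(v)+r\ge f(v)+1$.

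We then apply Definition 2.1 to $f$ with $y=v$ and $a=1-v$. Form a new test by keeping the mass $\psi(0)$ at $0$ and sending each $p\in[1,z]$, including the endpoint, to $p'=(p-v)/(1-v)$. Since $p'\ge p$ and $z'-p'\ge z-p$, the new test has $A'\ge A$. Since $d$ is nonincreasing, it also has $\sigma'\le\sigma$.

The coefficient of $g(0)$ in $I(g)$ is $\psi(0)-A\le0$, and $g(0)\ge f(v)$. Therefore
$$I(g)\le A\big(f(1)-f(v)-1\big)+\psi(0)\big(f(v)-f(z)\big)+\int_{[1,z]}\big(f(p)-f(z)\big)\,\nu(dp).$$
Replacing $A$ by $A'$ does not decrease the right side, and turns it into the functional of the new test. So $I(g)\le\sigma'\le\sigma$. ∎

## 3. MAIN RESULTS

### 3.1. The Optimal Policy

Define
$$t''=\min\Big\{t',\frac{t+T}2\Big\},\qquad\theta=\begin{cases}1/r&\text{if }r\le2\\1/(r+\zeta)&\text{if }r>2,\end{cases}$$
and recall that $r+\zeta=2r+r\ln\max\{1,r-1\}$. An interval whose left endpoint exceeds its right endpoint is empty.

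THEOREM 3.1: *Let $K\ge Q>0$ and let Assumption 1 hold. In every period $n$, the functions $H_n$ and $C_n$ are multipoint $(K,Q)$-convex. There are finitely many levels $U^1<\dots<U^m=U$, with $t'\le u'\le U^1$, and a number $\varepsilon\in(0,u-U]$ such that*

$$y_n(x)=\begin{cases}T&\text{if }x<t\\x\text{ or }T&\text{if }t\le x<t''\\x&\text{if }t''\le x\le U^1\\x&\text{if }U^j\le x\le U^j+\theta(U-U^j),\ j<m\\x\text{ or }U^j&\text{elsewhere in }(U^j,U^{j+1}),\ j<m\\x&\text{if }x\in[U,U+\varepsilon]\cup[U+\zeta\varepsilon,\ u-r\varepsilon]\\x\text{ or }U&\text{elsewhere in }(U,u]\\U&\text{if }x>u.\end{cases}\tag{7}$$

*Moreover:*

(i) *the set $\{x\in[U,u]:y_n(x)=x\}$ has length at least $(u-U)/(r+\zeta)$;*

(ii) *$U-U^{j+1}<(1-\theta)(U-U^j)$ for every $j<m$.*

PROOF: We first prove the convexity statement by induction. The function $C_0$ is convex. If $C_{n-1}$ is multipoint $(K,Q)$-convex, then so are $H$, $F$ and $G$, by Lemma 1. By Lemmas 1 and 3(a), so is
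$$W(x)=qx+\min\Big\{F(x),\ Q+\min_{v\le x}F(v)\Big\},$$
the optimal cost when ordering is forbidden in the current period. Since $k+q\ge0$, an order followed at once by a return is never cheaper than the direct move. Hence
$$C_n(x)=-kx+\min\Big\{W(x)+kx,\ K+\min_{v\ge x}\big(W(v)+kv\big)\Big\}.$$
The inner minimum is attained, because $W(v)+kv$ is continuous and is nondecreasing for $v\ge u$. Lemmas 1 and 3(b) complete the induction.

We turn to the policy. Let
$$\mathcal O=\Big\{x:G(x)>K+\min_{v\ge x}G(v)\Big\},\qquad\mathcal R=\Big\{x:F(x)>Q+\min_{v\le x}F(v)\Big\}.$$
Then $y_n(x)=x$ exactly when $x\notin\mathcal O\cup\mathcal R$. Clearly $(-\infty,t)\subset\mathcal O$ and $(u,\infty)\subset\mathcal R$. Steps 1 and 2 below recover facts from [2] and are included for completeness.

*Step 1: Orders.* Let $x\in\mathcal O$, and let $v$ minimize $G$ on $[x,\infty)$. By Lemma 2(b), $G(y)>G(x)-Q>G(v)+K-Q$ for all $y\le x$. So $v$ is a global minimizer, $x<t'\le T$, and the nearest best order is up to $T$.

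If also $x>t$, put $a=x-t$ and $b=T-x$. Then $G[t,x]-G[x,T]>K/b$, and (3) forces $a<b$. Thus $\mathcal O\subset(-\infty,t'')$.

*Step 2: Returns occur to the right of orders.* Let $\pi(x)$ be the largest minimizer of $F$ on $(-\infty,x]$. For $x\ge U$ we have $\pi(x)=U\ge u'$. For $x\in\mathcal R$ with $x<U$, Lemma 2(b) gives $F(U)>F(x)-K>F(\pi(x))+Q-K$, so again $\pi(x)\ge u'$.

For $w<t'$,
$$F(w)-F(U)\ge F(w)-F(T)=G(w)-G(T)+(k+q)(T-w)>K-Q,$$
so $t'\le u'$. Hence $\mathcal O$ and $\mathcal R$ are disjoint, $y_n=T$ on $\mathcal O$, and $y_n=\pi$ on $\mathcal R$.

*Step 3: The levels.* If $x<x'$, then either $\pi(x')=\pi(x)$ or $\pi(x')>x$. So intervals $(\pi(x),x]$ with $x\in\mathcal R$ and different left endpoints are disjoint. Those with $\pi(x)<U$ lie in $[u',U]$, and $F$ rises by more than $Q$ across each of them. By uniform continuity, $\pi(\mathcal R)$ is a finite set $U^1<\dots<U^m=U$. For $j<m$, the points of $\mathcal R$ that are sent to $U^j$ lie in $(U^j,U^{j+1})$.

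Let $x$ be such a point, and put $a=x-U^j$. If $U\ge U^j+(\zeta+r)a$, then Lemma 2(c) gives $F(U)>F(U^j+\zeta a)$. If $r\le2$ and $U\ge U^j+ra$, then Lemma 2(d) gives $F(U)>F(U^j)$. Both conclusions contradict the minimality of $F(U)$. Therefore
$$U^j+\theta(U-U^j)<x<U^{j+1}.$$
This proves the fourth and fifth lines of (7), as well as (ii).

*Step 4: The interval $[U,u]$.* Let $U+\varepsilon=\inf(\mathcal R\cap(U,\infty))$. By continuity, $F(U+\varepsilon)=F(U)+Q$, so $0<\varepsilon\le u-U$ and $[U,U+\varepsilon]$ does not meet $\mathcal R$.

Let $U+\zeta\varepsilon\le w\le u-r\varepsilon$. Lemma 2(c), with $y=U$, $x=U+\varepsilon$ and $z=u$, gives $F(w)\le F(u)=F(U)+Q$. So $w\notin\mathcal R$, which completes the proof of (7).

In particular,
$$\mathcal R\cap[U,u]\ \subset\ (U+\varepsilon,\ U+\zeta\varepsilon)\ \cup\ (u-r\varepsilon,\ u].\tag{8}$$
The left side has length at most $(\zeta+r-1)\varepsilon$, and its complement in $[U,u]$ has length at least $\varepsilon$. This proves (i). ∎

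The two windows in (8) have widths proportional to $\varepsilon$, however long $[U,u]$ may be. So if returns begin very close to $U$, the firm does nothing on almost all of $[U,u]$. By (ii), for $0<h\le U-u'$, at most $1+\theta^{-1}\ln((U-u')/h)$ of the levels lie at distance $h$ or more below $U$.

When $K=Q$, we have $r=\zeta=\theta=1$. Then (ii) forces $m=1$. The first window in (8) is empty, and (8) forces $\varepsilon\ge(u-U)/2$. Thus Theorem 3.1 contains [2, Theorem 3.2] as a special case.

### 3.2. Sharpness

We first show that the earlier convexity properties cannot yield (i), with any positive constant, for any $K>Q$. Let $\rho(w)=\min\{\max\{w,0\},1\}$, take $Z\ge2$, and set
$$F(w)=Q\rho(w)-(K-Q)\rho(w-Z+1)+\frac{K-Q}Z\,w+K\operatorname{dist}(w,[0,Z]).$$
For $y<x\le w<z$, the first term contributes at most $Q/a$ to $F[y,x]-F[w,z]$, and the second contributes at most $(K-Q)/b$. The remaining terms are convex. So $F$ satisfies (3), even for chords that are not adjacent. However, $U=0$, $u=Z$, and $F>F(U)+Q$ on $[1,Z)$, so the share of inaction is at most $1/Z$. By Theorem 3.1, for large $Z$ this function does not arise from any cash balance problem.

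Next we consider the constants. Let $\alpha(r)$ be the infimum of the share of $[U,u]$ on which $y_n(x)=x$. Let $\beta(r)$ be the infimum of $(x-y_n(x))/(U-y_n(x))$ over all $x$ with $y_n(x)<x<U$. Both infima run over all periods of all instances that satisfy Assumption 1 and have $K/Q=r$. As in [2], the data $l_n$ and $\xi_n$ may depend on $n$. Theorem 3.1 shows that $\alpha(r)\ge1/(r+\zeta)$ and $\beta(r)\ge\theta$.

THEOREM 3.2:

(a) *$\alpha(r)=1/(2r)$ for $1\le r\le2$, and $\beta(r)=1/r$ for $1<r\le2$.*

(b) *As $r\to\infty$, both $\alpha(r)\,r\ln r$ and $\beta(r)\,r\ln r$ tend to $1$.*

(c) *For every $r>1$ and every $n$, some instance has at least $n$ return-down-to levels in period $n$.*

The proof is in the Appendix.

## 4. CONCLUDING REMARKS

The cost-to-go functions of the cash balance problem form a strictly smaller class than the $(K,Q)$-convex functions when $K>Q>0$, and the difference shows in the optimal policy. Our refinement concerns the direction with the smaller fixed cost. In the other direction, (7) agrees with [2]. We make no new claim for $Q=0$.

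Two questions remain open. For a fixed $r>2$, we have not determined $\alpha(r)$ and $\beta(r)$ exactly. Also, our examples use period-dependent holding costs and demands, so better constants may hold for stationary data.

## References

1. Chen, X. & Simchi-Levi, D. (2004). Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: The finite horizon case. *Operations Research* 52: 887–896.
2. Chen, X. & Simchi-Levi, D. (2009). A new approach for the stochastic cash balance problem with fixed costs. *Probability in the Engineering and Informational Sciences* 23: 545–562.
3. Eppen, G.D. & Fama, E.F. (1969). Cash balance and simple dynamic portfolio problems with proportional costs. *International Economic Review* 10: 119–133.
4. Federgruen, A., Liu, Z., & Lu, L. (2020). Synthesis and generalization of structural results in inventory management: A generalized convexity property. *Mathematics of Operations Research* 45: 547–575.
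5. Feinberg, E. & Lewis, M. (2007). Optimality inequalities for average cost Markov decision processes and the stochastic cash balance problem. *Mathematics of Operations Research* 32: 769–783.
6. Gallego, G. & Scheller-Wolf, A. (2000). Capacitated inventory problems with fixed order costs: Some optimal policy structure. *European Journal of Operational Research* 126: 603–613.
7. Girgis, N.M. (1968). Optimal cash balance levels. *Management Science* 15: 130–140.
8. Neave, E.H. (1970). The stochastic cash balance problem with fixed costs for increases and decreases. *Management Science* 16: 472–490.
9. Perera, S.C. & Sethi, S.P. (2023). A survey of stochastic inventory models with fixed costs: Optimality of (s, S) and (s, S)-type policies—Discrete-time case. *Production and Operations Management* 32: 131–153.
10. Scarf, H. (1960). The optimality of (S, s) policies in the dynamic inventory problem. In Arrow, K., Karlin, S., & Suppes, P. (eds.), *Mathematical methods in the social sciences*. Stanford, CA: Stanford University Press.
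11. Semple, J. (2007). Note: Generalized notions of concavity with an application to capacity management. *Operations Research* 55: 284–291.
12. Whisler, W.D. (1967). A stochastic inventory model for rented equipment. *Management Science* 13: 640–647.
13. Ye, Q. & Duenyas, I. (2007). Optimal capacity investment decisions with two-sided fixed-capacity adjustment costs. *Operations Research* 55: 272–283.

## APPENDIX

PROOF OF THEOREM 3.2: The lower bounds on $\alpha$ and $\beta$ come from Theorem 3.1, so it remains to construct examples. In all of them $Q=1$, $K=r$, $k=q=0$ and $\gamma=1$.

**The building block.** We specify a period by an integer $p\ge0$, a slope $s$, and a demand $\xi$ with finitely many integer values. Its holding and penalty cost is
$$l(z)=sz+\Lambda\operatorname{dist}\big(z,[-\max\xi,\ p-\min\xi]\big),$$
with $\Lambda$ large. Then Assumption 1 holds, and up to an additive constant,
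$$H_n(w)=sw+E\{C_{n-1}(w-\xi)\}\qquad\text{for }0\le w\le p.$$
At all integers outside $[0,p]$, the value of $H_n$ exceeds $r+\max_{[0,p]}H_n$.

Additive constants do not affect the policy, so we normalize $H_n(0)=0$ and put $D=-\min H_n$.

Each $H_n$ and $C_n$ is concave on every interval $[i,i+1]$ with $i$ an integer. Indeed, $H_n$ inherits this property from $C_{n-1}$, and on such an interval $C_n$ is then the minimum of $H_n$ and a constant. This has two consequences:

- Minima of $H_n$ over half-lines with integer endpoints can be computed on the integers, and a minimizer that is unique among the integers is unique.
- If $H_n\ge1$ at both ends of $[i,i+1]$, strictly at one end, then $H_n>1$ in its interior.

From now on, $w$ denotes an integer. If $D\le r-1$, ordering is not needed on $[0,p]$, and

$$C_n(w)=\begin{cases}r-D&\text{if }w<0\\\min\{H_n(w),\ 1+\min_{0\le v\le w}H_n(v)\}&\text{if }0\le w\le p\\1-D&\text{if }w>p.\end{cases}\tag{9}$$

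In period 1 we always take $p=s=\xi=0$. Thus $C_1(w)$ equals $r$, $0$ or $1$ according as $w<0$, $w=0$ or $w>0$.

**Part (a).** For $r=1$, take $p=\xi=4$ and $s=1/2$ in period 2. The values of $H_2$ at $0,\dots,4$ are $0,\frac12,1,\frac32,1$. So $U=0$, $u=4$ and $(2,4)\subset\mathcal R$, which gives $\alpha(1)\le1/2$.

Now let $r>1$. Let $M$ be a large integer, and let $p\ge M+2$ be the largest integer below $rM$. In period 2 take this $p$, with $\xi=p$ and $s=1/M$. Then $H_2(w)=w/M$ for $0\le w<p$, and $H_2(p)=-D$, where $D=r-p/M\in(0,r-1)$. Hence $U=p$ and $y_2(M+1)=0$. Letting $M\to\infty$ gives $\beta(r)\le1/r$.

In period 3 use the interval $[0,2p]$. Put $\eta=D/(r-1)$ and $s=\eta/M$, and let $\xi$ equal $2p$ with probability $\eta$ and $0$ otherwise. By (9),
$$H_3(w)=(1-\eta)C_2(w)+\eta w/M-\eta(p/M)\mathbf 1\{w=2p\}.$$
Using the identity $\eta p/M=\eta+(1-\eta)D$, we obtain

$$H_3(w)=\begin{cases}w/M&\text{if }0\le w\le M\\1+\eta(w-M)/M&\text{if }M<w<p\\\eta&\text{if }w=p\\1+\eta(w-p)/M&\text{if }p<w<2p\\1&\text{if }w=2p.\end{cases}$$

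So $U=0$ and $u=2p$, and the inaction set in $[U,u]$ has length at most $M+2$. Letting $M\to\infty$ gives $\alpha(r)\le1/(2r)$.

**Part (b).** We build a descending staircase, one step per period. Each period also adds some positive slope, and the slopes are chosen so that the staircase becomes level in the last period of the construction.

Fix $\delta\in(0,1/5]$ and $\lambda\in\{0,1\}$, and let $r$ be large. Put $\ell=\lfloor\delta(1-3\delta)r\rfloor$, so that $\ell\ge\max\{3,\delta^2r\}$. Let $J$ be the largest integer with $\delta(1-\delta)^{J-1}\ge2/(\delta^2r)$. Define
$$R_j=\delta(1-\delta)^j\quad(0\le j<J),\qquad R_J=0,\qquad B_j=1+\delta-R_j,$$
$$a_j=R_{j-1}-R_j\ge\delta R_{j-1},\qquad\eta_j=a_j/B_j,$$
$$v_{j,0}=0,\qquad v_{j,i}=\frac{(1+\delta)\lambda-i\ell R_j}{B_j}\quad(1\le i\le j).$$
Note that $1-\eta_j=B_{j-1}/B_j$. For $j<J$ we have $\ell R_j\ge2$, so $v_{j,i}$ is decreasing in $i$. Also, for $j<J$,
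$$D_j:=-v_{j,j}\le j\ell R_j\le\delta r\le r-1,$$
because $j\delta(1-\delta)^j\le1$.

We claim that for $j=0,\dots,J$, period $j+1$ can be chosen with $p=j\ell$ so that

$$\begin{aligned}H_{j+1}(i\ell)&=v_{j,i}&&(0\le i\le j),\\H_{j+1}(w)&=v_{j,i}+1+\eta_j(w-i\ell-1)&&(i\ell<w<(i+1)\ell,\ 0\le i<j).\end{aligned}\tag{10}$$

This holds for $j=0$. Assume it for $j-1$. By (9), $C_j$ equals $r-D_{j-1}$ at negative integers. For $0\le i<j$, it equals $v_{j-1,i}$ at $i\ell$ and $v_{j-1,i}+1$ at the integers strictly between $i\ell$ and $(i+1)\ell$. It also equals $v_{j-1,j-1}+1$ at $j\ell$.

Define $S_j$ by
$$a_jS_j=B_{j-1}+\ell R_{j-1}-(1+\delta)\lambda\mathbf 1\{j=1\}.$$
Then
$$0<S_j\le\frac2{\delta R_{j-1}}+\frac\ell\delta\le(1-2\delta)r<r-D_{j-1}.$$
Take $p=j\ell$ and $s=\eta_j$. Let $\xi$ equal $0$ with probability $1-\eta_j$, equal $p$ with probability $\eta_jS_j/(r-D_{j-1})$, and equal $p+1$ otherwise. For $0\le w\le p$,
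$$H_{j+1}(w)=(1-\eta_j)C_j(w)+\eta_jw-\eta_jS_j\mathbf 1\{w=p\}.$$
Substituting the values of $C_j$ gives (10), and the claim follows.

In period $J+1$ we have $H(0)=0$, $H(1)=1$, and $H(i\ell)=\lambda$ for $1\le i\le J$.

If $\lambda=1$, then $H>1$ at all other integers. So $U=0$, $u=J\ell$, and the inaction set in $[U,u]$ has length at most $1$. Hence $\alpha(r)\le1/(J\ell)$.

If $\lambda=0$, then $H\ge0$. In period $J+1$, increase $s$ by a small $\epsilon>0$ and $S_J$ by $\epsilon(J\ell+1)/\eta_J$. This is allowed because $S_J<r-D_{J-1}$. Now $H(1)>1$, $H(J\ell)=-\epsilon$, and $H\ge0$ at all other integers. So $U=J\ell$ and $y_{J+1}(1)=0$. Hence $\beta(r)\le1/(J\ell)$.

Finally,
$$\lim_{r\to\infty}\frac{J\ell}{r\ln r}=\frac{\delta(1-3\delta)}{-\ln(1-\delta)},$$
and the right side tends to $1$ as $\delta\to0$. Since $(r+\zeta)/(r\ln r)\to1$, part (b) follows.

**Part (c).** We show by induction that period $n$ can be chosen with $D<r-1$ and with integers
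$$0=b_1<x_1<b_2<\dots<b_n=p<x_n=p+1$$
such that, for each $j$, the point $b_j$ is the only minimizer of $H_n$ among the integers up to $x_j$, and $H_n(x_j)>H_n(b_j)+1$. Then $b_1,\dots,b_n$ are return-down-to levels.

Period 1 has these properties. If period $n$ has them, then by (9) each $b_j$ is also the only minimizer of $C_n$ among the integers up to $x_j$, and $C_n(x_j)=C_n(b_j)+1$.

Fix $\chi\in(1,r-D)$ and a large integer $a$. In period $n+1$, use the interval $[0,a+p]$ with $\xi=a$ and $s=\chi/a$. Then
$$H_{n+1}(w)=sw\quad(0\le w<a),\qquad H_{n+1}(a+w)=C_n(w)+\chi-(r-D)+sw\quad(0\le w\le p).$$
For large $a$, the slope $s$ is positive and arbitrarily small, and $s(a-1)>1$. So the pair $(0,a-1)$ and the $n$ pairs $(a+b_j,a+x_j)$ have the required properties. The new value of $D$ is $r-\chi-sp<r-1$, which completes the induction. ∎
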